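# Fast Detection of Imbalance from the Forest Matrix of Signed Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

An undirected signed graph is balanced exactly when its forest matrix has the same diagonal as that of its unsigned version. We determine when this criterion is robust. On every graph class of polynomial expansion, including planar and minor-free graphs, and for arbitrary degrees and weights, a graph that is $\epsilon$-far from balanced shows a $\mathrm{poly}(\epsilon)$ gap between the two diagonals once the root weights are $\mathrm{poly}(\epsilon)$. It follows that positive loop-erased random walks find a negative cycle with $\mathrm{poly}(1/\epsilon)$ queries, whatever the size of the graph. To our knowledge, no polynomial bound was known even for testing bipartiteness of planar graphs. The condition is also necessary: on any other subgraph-closed class the gap inequality fails, and no algorithm tests balance with $\mathrm{poly}(1/\epsilon)$ queries.

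## 1 Introduction

The forest matrix $Q=(I+L)^{-1}$ of a signed graph gives the equilibrium of the signed Friedkin–Johnsen model. Sun and Zhang [18] expressed its entries through spanning forests whose cycles are all negative. Their algorithm GSCF samples such forests with a *positive loop-erased random walk*, which erases positive cycles and stops at the first negative one.

Negative cycles govern their error bound, and they argue that these are rare because real networks are close to balanced. One direction of this connection is easy: in a nearly balanced graph, a short walk seldom closes a negative cycle. We study the converse. If short walks seldom close negative cycles, so that the diagonal of $Q$ looks unsigned, must the network nearly split into two hostile camps?

In general it need not. A randomly signed expander of large girth is far from balanced, and short walks in it close no cycles. For planar graphs, the difficulty is that degrees are unbounded, so the graph cannot be cut into pieces of bounded size. We answer the question for every subgraph-closed class. Our contributions are as follows.

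(i) We prove a negative return theorem for all weighted signed graphs (Theorem 5.4). It bounds from below the probability that a walk returns to its start with negative sign. The bound involves only the distance from balance and the density of shallow minors.

(ii) We deduce that, on classes of polynomial expansion, the distance from balance and the gap in the forest matrix diagonal bound each other polynomially (Lemma 4.1 and Corollary 5.5).

(iii) We show that positive loop-erased random walks test balance on these classes with $\mathrm{poly}(1/\epsilon)$ queries (Theorem 6.1). Making all edges negative gives a bipartiteness tester.

(iv) We prove that polynomial expansion is necessary for both (ii) and (iii), even for two-sided testers with stronger queries (Theorem 6.3).

## 2 Related Work

The walk in GSCF is the case of cycle weights $0$ and $1$ in the cycle popping algorithm of Kassel and Kenyon [12], whose running time is studied in [8].

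Goldreich and Ron [9, 10] showed that testing bipartiteness of bounded-degree graphs takes about $\sqrt n$ queries. This was extended to general graphs in [13] and to balance in [1]. For minor-free graphs of *bounded degree*, constantly many queries suffice [4], and the partition oracles of Kumar, Seshadhri and Stolman [15] give $\mathrm{poly}(1/\epsilon)$.

The closest work is by Czumaj, Monemizadeh, Onak and Sohler [3]. They proved that random walks test bipartiteness of planar and minor-free graphs of *arbitrary degree* with a number of queries independent of $n$. Their bound is not polynomial in $1/\epsilon$. Constant-query testability was later extended to other properties of minor-free graphs [5, 7]. Our bound is polynomial, and our range of classes is the largest on which a polynomial bound for balance is possible.

Several ingredients have earlier sources. Lemma 4.2 adapts Trevisan's rounding and peeling argument [19]; see [2] for signed Cheeger inequalities. The climbs of Section 5 are modeled on strong coloring numbers [14]. The random thinning in Lemma 5.2 is related to the shallow packings of [11]. Return probabilities in minor-free graphs were bounded under degree assumptions in [15, 16]. Our lower bound uses the birthday argument of [10].

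## 3 Preliminaries

A signed graph $\mathcal G=(V,E,w)$ is a finite simple undirected graph with $n$ nodes, $m$ edges and nonzero real weights $w_{uv}$ of sign $\sigma_{uv}$. It is *unweighted* if all $|w_{uv}|=1$. Put $d_v=\sum_u|w_{uv}|$, $\mathrm{vol}(S)=\sum_{v\in S}d_v$ and $\pi_v=d_v/\mathrm{vol}(V)$. Isolated nodes are discarded when we define matrices and walks. With $D=\mathrm{diag}(d_v)$ and $A=(w_{uv})$, the signed Laplacian $L=D-A$ satisfies
$$f^\top Lf=\sum_{uv\in E}|w_{uv}|(f_u-\sigma_{uv}f_v)^2 .$$

A labeling $x\in\{\pm1\}^V$ *violates* $uv$ if $x_ux_v\ne\sigma_{uv}$. The *frustration* $\mathrm{fr}(\mathcal G)$ is the least fraction of the total absolute weight that a labeling violates. The graph is *balanced* if $\mathrm{fr}(\mathcal G)=0$.

The random walk moves from $u$ to $v$ with probability $|w_{uv}|/d_u$. The sign of a walk is the product of its edge signs. A *negative return* is a time at which the walk is at its starting node and has negative sign. Let $\nu_T$ be the probability that the walk started from $\pi$ has a negative return within $T$ steps.

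A simple graph $H$ is a *depth-$r$ minor* of $\mathcal G$ if its nodes correspond to disjoint *branch sets* in $\mathcal G$, each inducing a connected subgraph of radius at most $r$, with an edge between the branch sets of adjacent nodes. Let $\nabla_r(\mathcal G)$ be the maximum of $|E(H)|/|V(H)|$ over such $H$.

A class $\mathcal C$ has *polynomial expansion* if, for some integer $c$, all its members satisfy $\nabla_r\le(r+2)^c$ for all $r$. If $\mathcal C$ excludes a fixed minor, then $\nabla_r$ is bounded by a constant, by Mader's theorem. A signed graph is *over* $\mathcal C$ if its underlying graph lies in $\mathcal C$. Logarithms are natural.

Orientations must be ignored for our question. Join many diamonds into a directed ring, and give each diamond one negative edge. The result is planar and has frustration at least $1/4$, but it has no short directed closed walk.

## 4 Forest Matrix and Frustration on Signed Graphs

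### 4.1 The Diagonal Gap

For positive root weights $\Theta=\mathrm{diag}(\theta_v)$, the forest matrix is $Q=(\Theta+L)^{-1}\Theta$. The choice $\Theta=I$ is that of [18], and smaller root weights let $Q$ see longer cycles. Let $\bar Q$ be the same matrix for the weights $|w_{uv}|$. The *diagonal gap* is
$$\Delta_\Theta=\sum_v\pi_v\Bigl(1-\frac{q_{vv}}{\bar q_{vv}}\Bigr).$$
Let $p_v$ be the probability of a negative return for the walk from $v$ that stops at each visited node $u$ with probability $\theta_u/(\theta_u+d_u)$.

**Lemma 4.1.** *We have $1-q_{vv}/\bar q_{vv}=2p_v/(1+p_v)$. If $\theta_v\le d_v/(2T)$ for all $v$, then $\Delta_\Theta\ge\nu_T/2$. For every $\theta>0$, $\Delta_{\theta D}\le2\,\mathrm{fr}(\mathcal G)/\theta$.*

In particular, $\Delta_\Theta=0$ exactly when $\mathcal G$ is balanced. It remains to bound $\nu_T$ from below.

### 4.2 Signs of Long Closed Walks

Frustration may be confined to part of the graph, so we first locate it. Let $\Pi_U$ be the diagonal indicator matrix of $U\subseteq V$.

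**Lemma 4.2.** *If $\mathrm{fr}(\mathcal G)=\epsilon>0$, there are $U\subseteq V$ and $\gamma\in(0,1/2]$ with $\gamma\pi(U)\ge\epsilon^2/800$ and $L\succeq2\gamma D\Pi_U$.*

From now on $(X_i)$ is the *lazy* walk, which stays put with probability $1/2$. Staying put has sign $+1$. Let $S_t$ be the sign after $t$ steps, and put
$$N_t=|\{i:0<i<t,\ X_i\in U\}|.$$
Closed walks with many visits to $U$ are positive and negative almost equally often.

**Lemma 4.3.** *If $L\succeq2\gamma D\Pi_U$ with $0<\gamma<1$, then for all $v$ and all $t,k\ge1$,*
$$\bigl|\mathbb E_v[S_t;\ X_t=v,\ N_t\ge k]\bigr|\le(1-\gamma)^k/\gamma .$$

## 5 Returns of Random Walks on Sparse Graphs

The error in Lemma 4.3 is exponentially small in $k$. So it suffices to show that closed walks with $k$ visits to $U$ have polynomially large probability. Signs play no role in this step.

### 5.1 Climbs

Fix $U\subseteq V$ and integers $h,k\ge1$, and put $T=2h^2$. Order the nodes by nondecreasing degree, breaking ties arbitrarily, and write $\le$ for this order. Let $\tau$ be the least $t\ge1$ with $X_t\ge X_0$ and $N_t\ge k$. The walk *climbs* if $\tau\le T$ and $X_i\le X_0$ for all $i<\tau$. The climb then *ends* at $X_\tau$.

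**Lemma 5.1.** *If $h\pi(U)\ge10k$, the walk started from $\pi$ climbs with probability at least $1/h$.*

### 5.2 Spread Walks and Shallow Minors

A climb avoids higher-degree nodes until its last step, so climbs from different nodes overlap little. If their ends were also spread out, they would form a dense shallow minor. The *body* of a walk is the set of nodes it visits before its last step.

**Lemma 5.2.** *Let $B\subseteq V$, let $l,T\ge1$ be integers, and let $\nabla\ge\max\{1,\nabla_T(\mathcal G)\}$. For each $v\in B$, let $\omega_v$ be random, and either void or a walk of $1$ to $T$ steps from $v$ to $B$, which may stay put. Let $\mu(v,u)$ be the probability that $\omega_v$ ends at $u$. Suppose that*

1. *$\mu(v,u)\le1/(4l^2)$ for all $v,u$;*
2. *$\sum_{v\in B}\mathbb P(x\text{ is in the body of }\omega_v)\le T$ for all $x\in V$.*

*Then $\sum_{v,u}\mu(v,u)\le30T\sqrt{\nabla/l}\;|B|$.*

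Hence two independent climbs from one node often have the same end. By reversibility, they join into a closed walk.

**Lemma 5.3.** *Let $h\pi(U)\ge10k$, and let $\nabla\ge\max\{1,\nabla_{2h^2}(\mathcal G)\}$ be an integer. For some $t\le4h^2$,*
$$\mathbb P_\pi(X_t=X_0,\ N_t\ge k)\ge10^{-10}h^{-17}\nabla^{-2}.$$

### 5.3 Negative Return Theorem

**Theorem 5.4 (Negative Return Theorem).** *Let $\mathcal G$ be any signed graph, and let $h\ge1$ and $\nabla\ge\max\{1,\nabla_{2h^2}(\mathcal G)\}$ be integers. Then*
$$\mathrm{fr}(\mathcal G)\ge1000\sqrt{\frac{\log(2h\nabla)}{h}}\quad\Longrightarrow\quad\nu_{4h^2}\ge10^{-11}h^{-17}\nabla^{-2}.$$

The bound does not depend on the number of nodes, the degrees or the weights.

**Corollary 5.5.** *If $\mathcal C$ has polynomial expansion, there is a constant $C$ with the following property. For every $\epsilon\in(0,1]$, every signed graph over $\mathcal C$ with $\mathrm{fr}\ge\epsilon$, and all root weights $\theta_v\le(\epsilon/2)^Cd_v$,*
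$$\Delta_\Theta\ge(\epsilon/2)^C .$$

## 6 Positive Loop-Erased Random Walks for Testing Balance

### 6.1 The Algorithm

An unweighted signed graph is *$\epsilon$-far* if every labeling violates at least $\epsilon n$ edges. A *tester* accepts balanced graphs and rejects $\epsilon$-far graphs, each with probability at least $2/3$. It is *one-sided* if it always accepts balanced graphs.

In the *random neighbor model*, a query returns a uniform node, or a uniform neighbor of a given node with the sign of the edge. In the *strong model*, the tester knows the node set and may query degrees, the $i$-th neighbor of a node, and pairs of nodes, again with signs.

Algorithm NCD (Negative Cycle Detection, Appendix B) runs positive loop-erased random walks of bounded length from independent starting nodes.

**Theorem 6.1.** *On every class of polynomial expansion, NCD is a one-sided tester in the random neighbor model with $\mathrm{poly}(1/\epsilon)$ queries. When it rejects, it outputs a negative cycle. On a class excluding a fixed minor it makes $O(\epsilon^{-74})$ queries, where only the implied constant depends on the minor.*

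### 6.2 The Exact Range of the Method

**Lemma 6.2.** *Let $\mathcal C$ be closed under subgraphs, and let $K_{4g}$, with $g\ge16$, be a depth-$r$ minor of a member of $\mathcal C$. Put $\epsilon=1/(40(r+1))$.*

1. *Every tester over $\mathcal C$ for this $\epsilon$, even in the strong model, makes at least $\sqrt g/48$ queries in the worst case.*
2. *For each $\theta\in(0,1]$, some signed graph over $\mathcal C$ has $\mathrm{fr}\ge\epsilon$ and $\Delta_{\theta D}=O((r+1)/(\theta^2g))$, with an absolute implied constant.*

**Theorem 6.3.** *For a class $\mathcal C$ closed under subgraphs, the following are equivalent.*

*(a) $\mathcal C$ has polynomial expansion.*

*(b) There is $C$ such that, for all $\epsilon\in(0,1]$ and $\theta=(\epsilon/2)^C$, every signed graph over $\mathcal C$ with $\mathrm{fr}\ge\epsilon$ has $\Delta_{\theta D}\ge\theta$.*

*(c) Balance over $\mathcal C$ has a one-sided tester with $\mathrm{poly}(1/\epsilon)$ queries in the random neighbor model.*

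*(d) Balance over $\mathcal C$ has a tester with $\mathrm{poly}(1/\epsilon)$ queries in the strong model.*

## 7 Conclusions

Among subgraph-closed classes, the forest matrix diagonal measures distance from balance, up to polynomials, precisely on those of polynomial expansion. On these classes the walk behind GSCF certifies imbalance in time independent of the network size, and on the others no algorithm does so with polynomially many queries.

The results are theoretical, and the exponents are large and not optimized. Our walks have length about $\epsilon^{-4}$, while a single negative cycle shows that about $\epsilon^{-2}$ steps can be needed. We leave open whether $\epsilon^{-2}\,\mathrm{polylog}(1/\epsilon)$ queries suffice for planar graphs.

## A Proofs

### A.1 Proof of Lemma 4.1

Let $f^+$ and $f^-$ be the probabilities that the stopped walk from $v$ returns to $v$ with a first excursion that is positive or negative, respectively. Expand $Q=\sum_{t\ge0}((\Theta+D)^{-1}A)^t(\Theta+D)^{-1}\Theta$ and split closed walks into excursions. This gives
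$$q_{vv}=\frac{\theta_v/(\theta_v+d_v)}{1-f^++f^-},\qquad \bar q_{vv}=\frac{\theta_v/(\theta_v+d_v)}{1-f^+-f^-}.$$
A negative return occurs exactly when some excursion is negative, so $p_v=f^-/(1-f^+)$. Thus $q_{vv}/\bar q_{vv}=(1-p_v)/(1+p_v)$, and
$$\sum_v\pi_vp_v\le\Delta_\Theta\le2\sum_v\pi_vp_v.$$

If $\theta_v\le d_v/(2T)$, any given trajectory survives $T$ steps with probability at least $1/2$. Hence $\sum_v\pi_vp_v\ge\nu_T/2$.

For $\Theta=\theta D$, the number of steps is independent of the trajectory and has mean $1/\theta$. Fix an optimal labeling. Each stationary step uses a violated edge with probability $\mathrm{fr}(\mathcal G)$, and every negative closed walk uses one. Hence $\sum_v\pi_vp_v\le\mathrm{fr}(\mathcal G)/\theta$. ∎

### A.2 Proof of Lemma 4.2

For $U\subseteq V$ and $f\in\mathbb R^U$, let $\mathcal E_U(f)=\sum|w_{uv}|(f_u-\sigma_{uv}f_v)^2$, summed over edges inside $U$. Let $\|f\|^2=\sum_{v\in U}d_vf_v^2$, with the degrees of $\mathcal G$.

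*Rounding.* Suppose $\mathcal E_U(f)<\frac{s^2}{2}\|f\|^2$, and scale so that $\max_v f_v^2=1$. For $\xi$ uniform in $(0,1)$, put $y_v=\mathrm{sign}(f_v)\mathbf 1\{f_v^2>\xi\}$, and let $S\neq\emptyset$ be the support of $y$. Considering the two possible relative signs of $f_u$ and $\sigma_{uv}f_v$ gives
$$\mathbb E|y_u-\sigma_{uv}y_v|\le|f_u-\sigma_{uv}f_v|\,(|f_u|+|f_v|).$$
Summing over edges inside $U$ and using Cauchy–Schwarz,
$$\mathbb E\sum|w_{uv}||y_u-\sigma_{uv}y_v|\le\sqrt{2\mathcal E_U(f)}\,\|f\|<s\|f\|^2=s\,\mathbb E\,\mathrm{vol}(S).$$
So for some $\xi$, the edges from $S$ to $U\setminus S$ and the edges inside $S$ violated by $y$ have total weight at most $s\,\mathrm{vol}(S)$.

*Peeling.* Start with $U=V$, and put $s_j=2^j\epsilon/8$. In stage $j=0,1,\dots$, as long as such an $f$ exists for $s=s_j$, label the resulting $S$ by $y$ and remove it from $U$. Let $U_j$ be the set left after stage $j$. Then
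$$L\succeq\tfrac12s_j^2D\Pi_{U_j}.$$
Since $\mathcal E_U(f)\le2\|f\|^2$, the set $U_j$ is empty once $s_j>2$. So every node is eventually labeled.

Charge each violated edge to the first removal of one of its ends. The violated weight is at least $\epsilon\,\mathrm{vol}(V)/2$, so
$$\epsilon/2\le s_0+\sum_{j\ge0}2s_j\pi(U_j).$$
If $s_j^2\pi(U_j)<\epsilon^2/100$ for all $j$, the right side is at most $\epsilon/8+0.32\epsilon<\epsilon/2$. Hence some $j$ has $s_j^2\pi(U_j)\ge\epsilon^2/100$, and then $s_j\le2$. Take $U=U_j$ and $\gamma=s_j^2/8$. ∎

### A.3 Proof of Lemma 4.3

The signed transition matrix of the lazy walk is conjugate, by $D^{1/2}$, to $M=I-\frac12D^{-1/2}LD^{-1/2}$. We have $0\preceq M\preceq I-\gamma\Pi_U$. For $z\in\mathbb C$, let $W_z=I+(z-1)\Pi_U$. Then
$$F(z):=\mathbb E_v[S_tz^{N_t};X_t=v]=\bigl[M^{1/2}(M^{1/2}W_zM^{1/2})^{t-1}M^{1/2}\bigr]_{vv}.$$

Put $J=(I-\gamma\Pi_U)^{-1/2}$, so that $\|JM^{1/2}\|^2=\|JMJ\|\le1$. If $|z|=1/(1-\gamma)$, then $W_z=J\Omega J$ for a diagonal unitary matrix $\Omega$. Therefore $\|M^{1/2}W_zM^{1/2}\|\le1$, and $|F(z)|\le1$ on this circle.

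By Cauchy's estimate, the coefficient of $z^j$ in $F$ has modulus at most $(1-\gamma)^j$. Sum over $j\ge k$. ∎

### A.4 Proof of Lemma 5.1

Extend the stationary walk to all integer times. By reversibility, its past and future are independent and identically distributed given $X_0$. Let $a$ be the probability of climbing.

*Peaks are rare.* Call time $i$ a *forward peak* if $X_j<X_i$ for $i<j\le i+h^2$, and define backward peaks symmetrically. Let $b(v)$ be the probability that time $0$ is a forward peak given $X_0=v$, and put $b=\mathbb E\,b(X_0)$.

Two times that are both two-sided peaks differ by more than $h^2$. By stationarity, $\mathbb E\,b(X_0)^2\le1/h^2$. Hence $b\le1/h$.

*Every short block contains a climb or a peak.* Let $[s,t]$ be an interval of at most $h^2$ times containing $2k$ visits to $U$. Choose $i\in[s,t]$ with $X_i$ largest. One side of $i$ contains at least $k$ of these visits. Suppose it is $(i,t]$.

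- If some $j\in(t,t+h^2]$ has $X_j\ge X_i$, take the first such $j$. All nodes at times in $[i,j)$ are at most $X_i$, and $j-i\le T$. So the walk from time $i$ climbs.
- Otherwise, the last visit to $X_i$ in $[i,t]$ is a forward peak.

If the side is $[s,i)$, the same argument gives a backward climb or a backward peak at a time in $[s,t]$.

*Counting.* Cut the times $1,\dots,N$ into consecutive blocks with $2k$ visits to $U$ each, leaving one incomplete block. The expected number of complete blocks is at least $N\pi(U)/(2k)-1$. At most $N/h^2$ blocks are longer than $h^2$. Letting $N\to\infty$ gives
$$2a+2b\ge\frac{\pi(U)}{2k}-\frac1{h^2}\ge\frac4h .$$
Thus $a\ge1/h$. ∎

### A.5 Proof of Lemma 5.2

Assume $B\ne\emptyset$. Put $\lambda(u)=\sum_v\mu(v,u)$ and $\eta=\sum_u\lambda(u)/|B|\le1$.

*A random family of walks.* A *blue walk* from $v$ is a copy of $\omega_v$, and its *trace* is its body. A *red walk* is a copy of $\omega_v$ which, if it ends at $u$, is kept with probability $\min\{1,1/\lambda(u)\}$ and is otherwise made void. Its trace is its body together with its end.

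The red end probabilities $\mu'$ satisfy $\mu'\le\mu$ and $\sum_v\mu'(v,u)=\min\{\lambda(u),1\}$.

Each $v\in B$ supplies a blue *center* and a red center. Activate every center independently with probability $\rho=1/(36T^2l)$, and give each active center $l$ independent walks of its color. The *cell* of an active center is the union of its traces. By hypothesis 2, any fixed node lies in at most $\rho l(2T+1)$ traces in expectation.

A blue center $v$ and a red center $v'$ are *linked* if both are active and they have walks $\omega,\omega'$ with a common end whose traces avoid the cells of all other centers.

*There are many links.* Fix $v$, $v'$ and one of the $l^2$ pairs of their walks. Condition on both centers being active, and on the values of these two walks, assumed to have a common end.

Every other pair contains a walk on which we have not conditioned. By hypothesis 1, it has a common end with probability at most $1/(4l^2)$. So some other pair has a common end with probability at most $1/4$.

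The two traces contain at most $2T+1$ nodes. Another cell meets them with probability at most $\rho l(2T+1)^2\le1/4$.

The events that a specified pair is the only one with a common end are disjoint. Therefore
$$\mathbb P(v,v'\text{ are linked})\ge\tfrac12\rho^2l^2\sum_u\mu(v,u)\mu'(v',u).$$
Sum over $v$ and $v'$, and use $\lambda\min\{\lambda,1\}\ge\frac\eta2(\lambda-\frac\eta2)$. The expected number of links is at least
$$\tfrac12\rho^2l^2\sum_{u\in B}\lambda(u)\min\{\lambda(u),1\}\ge\rho^2l^2\eta^2|B|/8.\tag{1}$$

*Links form a shallow minor.* For an active red center $v'$, let $Z_{v'}$ be the union of its traces that avoid all other red cells. Put $Z=\bigcup_{v'}Z_{v'}$.

For an active blue center $v$, consider its walks whose traces avoid all other blue cells. Let $Y_v$ consist of the nodes that such a walk visits before its first visit to $Z$ and before its last step.

The nonempty sets $Y_v$ and $Z_{v'}$ are pairwise disjoint. Each is a union of walks of at most $T$ steps from its center. They are therefore branch sets of a depth-$T$ minor.

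Suppose $v,v'$ are linked through $\omega,\omega'$. The trace of $\omega'$ lies in $Z_{v'}$, so $\omega$ ends in $Z_{v'}$. The body of $\omega$ meets no other red cell. Hence the first node of $\omega$ in $Z$ belongs to $Z_{v'}$.

If $v\notin Z$, the preceding node belongs to $Y_v$, and an edge joins $Y_v$ to $Z_{v'}$. If $v\in Z$, then $v\in Z_{v'}$, so $v$ has only this one link.

The number of links is thus at most $\nabla$ times the number of active centers, plus the number of active blue centers. Its expectation is at most $3\nabla\rho|B|$. Comparing with (1),
$$\eta^2\le\frac{24\nabla}{\rho l^2}=\frac{864\,T^2\nabla}{l}.\qquad∎$$

### A.6 Proof of Lemma 5.3

Let $\mu(v,u)$ now be the probability that the walk from $v$ climbs and ends at $u$. Put $T=2h^2$ and $l=3600T^2h^2\nabla$. Call $(v,u)$ *light* if $\mu(v,u)\le1/(4l^2)$, and let $\mu_0(v)$ be the sum of $\mu(v,u)$ over light pairs.

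For $s>0$, let $B_s=\{v:\pi_v>s\}$. For $v\in B_s$, let $\omega_v$ be the climb from $v$ if it exists and its endpoints form a light pair. Otherwise let $\omega_v$ be void. Since $X_\tau\ge v$, a climb from $v$ ends in $B_s$.

A node $x$ can lie in the body of $\omega_v$ only if $\pi_x\le\pi_v$. In that case reversibility gives
$$\mathbb P_v(X_i=x)=\frac{\pi_x}{\pi_v}\,\mathbb P_x(X_i=v)\le\mathbb P_x(X_i=v).$$
Summing over such $v$ and over $0\le i<T$ verifies hypothesis 2 of Lemma 5.2. That lemma yields
$$\sum_{v\in B_s}\mu_0(v)\le\frac{|B_s|}{2h}.$$
Integrating over $s>0$ gives $\sum_v\pi_v\mu_0(v)\le1/(2h)$. By Lemma 5.1, the pairs that are not light have total mass $\sum\pi_v\mu(v,u)\ge1/(2h)$. Hence
$$\sum_v\pi_v\sum_u\mu(v,u)^2\ge\frac1{8hl^2}.$$

The left side is the probability that the forward and backward walks from time $0$ both climb and have the same end. On this event there are $1\le i,j\le T$ with $X_{-i}=X_j$ and at least $k$ visits to $U$ strictly between these times.

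By a union bound over $(i,j)$ and stationarity, some $t=i+j\le2T$ satisfies
$$\mathbb P_\pi(X_t=X_0,N_t\ge k)\ge\frac1{8hl^2T^2}=\frac1{32\cdot14400^2\,h^{17}\nabla^2}\ge10^{-10}h^{-17}\nabla^{-2}.\qquad∎$$

### A.7 Proofs of Theorem 5.4 and Corollary 5.5

Put $\epsilon=\mathrm{fr}(\mathcal G)$, so that $h\epsilon^2\ge10^6\log(2h\nabla)$. Take $U$ and $\gamma$ from Lemma 4.2. Then $h\pi(U)\ge h\epsilon^2/800\ge10$.

Set $k=\lfloor h\pi(U)/10\rfloor$, which is at least $h\pi(U)/20$. We have
$$\gamma k\ge\frac{h\epsilon^2}{16000}\ge62\log(2h\nabla),\qquad\frac1\gamma\le\frac{800}{\epsilon^2}\le h .$$
So the error in Lemma 4.3 is at most $h(2h\nabla)^{-62}\le10^{-11}h^{-17}\nabla^{-2}$.

Let $t$ be given by Lemma 5.3, and let $\mathcal A=\{X_t=X_0,N_t\ge k\}$. Then
$$\mathbb P_\pi(\mathcal A,\ S_t=-1)=\tfrac12\bigl(\mathbb P_\pi(\mathcal A)-\mathbb E_\pi[S_t;\mathcal A]\bigr)\ge10^{-11}h^{-17}\nabla^{-2}.$$
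Deleting the idle steps of the lazy walk gives the ordinary walk. It preserves negative returns and does not delay them. This proves the theorem.

For the corollary, suppose $\nabla_r\le(r+2)^c$ on $\mathcal C$, and take
$$h=\lceil C_1\epsilon^{-2}\log(2/\epsilon)\rceil,\qquad\nabla=(2h^2+2)^c.\tag{2}$$
If $C_1$ is large enough in terms of $c$, every graph with $\mathrm{fr}\ge\epsilon$ satisfies the hypothesis of the theorem. Both $4h^2$ and $1/\nu_{4h^2}$ are then bounded by a fixed power of $2/\epsilon$. Apply Lemma 4.1 with $T=4h^2$. ∎

### A.8 Proof of Theorem 6.1

NCD rejects only after finding a negative cycle, so it is one-sided. When a walk returns to its start, all its edges have been used up by erased cycles, counting backtracks as positive cycles. A negative return therefore forces the loop-erased walk to close a negative cycle by that time.

Let $b\ge1$ bound $\nabla_0$ on the class, and let $\mathcal G$ be $\epsilon$-far. Then $\epsilon n\le m\le bn$ and $\mathrm{fr}(\mathcal G)\ge\epsilon/b$. Choose $h,\nabla$ by (2) with $\epsilon/b$ in place of $\epsilon$. For a class excluding a minor, take $\nabla$ constant instead. Put $\nu=10^{-11}h^{-17}\nabla^{-2}$.

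Let $\beta_v$ be the probability of a negative return from $v$ within $4h^2$ steps. Theorem 5.4 gives
$$\sum_{uv\in E}(\beta_u+\beta_v)\ge2m\nu .$$
Put $d^*=4b/\nu$. At most $2m/d^*$ nodes have degree above $d^*$, and they span at most $2bm/d^*=m\nu/2$ edges. So the edges with an end of degree at most $d^*$ contribute at least $m\nu$ to this sum.

One round of NCD therefore succeeds with probability at least
$$\frac1n\sum_{x:\,d_x>0}\frac1{2d_x}\sum_{y\sim x}(\beta_x+\beta_y)\ge\frac{m\nu}{2nd^*}\ge\frac{\epsilon\nu^2}{8b}.$$
After $\lceil16b/(\epsilon\nu^2)\rceil$ rounds, the failure probability is at most $e^{-2}$.

Each round makes $O(h^2)$ queries, so the total is $O(bh^{36}\nabla^4/\epsilon)$. This is polynomial in $1/\epsilon$, and it is $O(\epsilon^{-74})$ when $\nabla$ is constant. ∎

### A.9 Proof of Lemma 6.2

*The instance.* Let $B_1,\dots,B_{4g}$ be the branch sets. Fix a spanning tree of depth at most $r$ in each, and one host edge between each pair of them.

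Split the indices into four groups of size $g$. Join each pair of groups by an independent uniform perfect matching. This gives a simple cubic graph $\Gamma$ with $6g$ edges.

Keep the host edges corresponding to $\Gamma$. In each $B_i$, keep the minimal subtree containing the three attachment nodes; it has at most $3r+1$ nodes. The result is a subdivision of $\Gamma$.

Add isolated nodes from $B_i$ until exactly $s_i=\min\{|B_i|,3r+1\}$ of its nodes are kept. Name them $(i,1),\dots,(i,s_i)$ by a rule depending only on the neighbors of $i$ in $\Gamma$. The resulting graph lies in $\mathcal C$ and has a fixed set of names, with
$$n\le4g(3r+1),\qquad6g\le m\le12gr+6g .$$

Make the subtree edges positive. Sign the edges of $\Gamma$ in one of two ways. In the *balanced case*, put $\sigma_{ij}=x_ix_j$ for independent uniform signs $x_i$. In the *random case*, use independent uniform signs.

In the random case, the probability that some labeling of $\Gamma$ violates at most $0.3g$ edges is at most
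$$2^{4g}\,2^{6gH(0.05)}\,2^{-6g}\le2^{-g/4}\le1/16,$$
where $H$ is the binary entropy. Subdividing does not change the least number of violated edges. So with probability at least $15/16$, the graph is $\epsilon$-far and has $\mathrm{fr}\ge\epsilon$.

*Cycles are hard to find.* A *probe* reveals the partner of a given index in a given matching, with the sign of that edge. The whole adjacency list of a name $(i,\cdot)$ is determined by 12 probes, at $i$ and its three neighbors.

During the first $p\le g/2$ probes, each new partner is uniform among at least $g/2$ indices, of which at most $2p$ have been seen. So $p$ adaptive probes reveal a cycle with probability at most $4p^2/g$. This bound is trivial for $p>g/2$.

*Part 1.* Until a cycle is revealed, the signs are independent and uniform in both cases. The acceptance probabilities of a $t$-query tester in the two cases therefore differ by at most $4(12t)^2/g$. They must differ by at least $2/3-(1/3+1/16)>1/4$. Hence $t\ge\sqrt g/48$.

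*Part 2.* Consider the random case. The stopped walk from a fixed name $v$ takes $t$ steps, where $t$ is independent of the graph and $\mathbb Et^2=O(\theta^{-2})$. A negative return reveals a cycle of $\Gamma$. Hence $\mathbb Ep_v=O(1/(\theta^2g))$, with $p_v=0$ for isolated nodes.

Since $\pi_v\le1/(4g)$, Lemma 4.1 gives $\mathbb E\Delta_{\theta D}=O((r+1)/(\theta^2g))$. Conditioning on $\mathrm{fr}\ge\epsilon$ increases this bound by a factor of at most $16/15$. ∎

### A.10 Proof of Theorem 6.3

Corollary 5.5 and Theorem 6.1 show that (a) implies (b) and (c). The strong model simulates the random neighbor model, so (c) implies (d).

Suppose (b) or (d) holds. By Lemma 6.2, there is $c$ such that every complete depth-$r$ minor of a member of $\mathcal C$ has at most $(r+2)^c$ nodes.

A *balanced separator* of an $n$-node graph is a node set whose removal leaves components of at most $2n/3$ nodes. We use two published results.

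- Plotkin, Rao and Smith [17]: for all integers $s,j\ge1$, an $n$-node graph has either $K_j$ as a minor of depth $O(s\log n)$, or a balanced separator of size $O(n/s+sj^2\log n)$.
- Dvořák and Norin [6]: a subgraph-closed class whose $n$-node members have balanced separators of size $O(n^{1-\delta})$, for a fixed $\delta>0$, has polynomial expansion.

Apply the first with $s=\lceil n^\delta\rceil$ and $\delta=1/(2c+3)$. A value $j=O((s\log n)^c)$ rules out the complete minor. We obtain balanced separators of size $O(n^{1-\delta})$, and the second result gives (a). ∎

## B Pseudocode for Algorithm NCD

**Input:** query access to $\mathcal G$, the distance $\epsilon$, and $b,h,\nu$ as in Appendix A.8.

**Output:** a negative cycle, or "accept".

1. Repeat Steps 2–4 for $\lceil16b/(\epsilon\nu^2)\rceil$ rounds.
2. Draw a uniform node $v$. If it is isolated, end the round. Otherwise, with probability $1/2$, replace it by a uniform neighbor.
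3. Set the current path to $(v)$.
4. Repeat $4h^2$ times: extend the path by a uniform neighbor of its last node. If this closes a negative cycle, output the cycle and stop. If it closes a positive cycle or a backtrack, erase it.
5. Output "accept".
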